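# A Mirror Criterion for Localized Data Assimilation with Non-Injective Observations in One and Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Localization keeps likelihood weights from degenerating in high dimensions, but it is valid only if distant observations can be ignored. This is in doubt for non-injective sensors, whose local ambiguities can lock together across the whole domain. We decide the question for pointwise sensors $h$ with finitely many folds, polynomial bounds on values and level sets, and Gaussian noise. Consider Gaussian signals on one- or two-dimensional grids, with bounded mean and uniformly nondegenerate, exponentially decaying covariance. Block posteriors converge to the Bayes filter, uniformly over such signals, grid sizes, time horizons and sensor layouts, **if and only if $h$ has no mirror symmetry** $h(c+x)=h(c-x)$. This holds at every positive noise level and without weak coupling. For mirror sensors, convergence returns when the prior mean stays away from $c$ at most sensors. We also give sufficient conditions for Gaussian-mixture forecasts and for nonlinear dynamics with bounded drift. Errors are measured on fixed windows and averaged over sites, times and model-generated data. No convergence rate is obtained.

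## 1 Introduction

Data assimilation (DA) conditions a model of an evolving field on noisy readings. Large systems are usually treated locally, so that each region is updated from nearby readings alone. A non-injective sensor threatens this practice. Each reading leaves several candidate states, correlations tie neighboring choices together, and one remote reading may then decide all of them.

FREESIA (Ni et al., 2026) is designed for this regime. It combines a Gaussian or Gaussian-mixture forecast with a localized covariance and corrects linearized proposals by likelihood ratios. It performs well with sparse sensors such as $|\arctan x|$. However, its weights involve the whole observation vector, and its error bound is not dimension-free. Such global weights typically degenerate as the dimension grows (Snyder et al., 2008). Normalizing them within blocks removes the degeneracy, but it also changes the target. We ask for which sensors the new target is correct.

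Existing theory does not answer this question. Rebeschini and van Handel (2015a) prove dimension-free bounds for block particle filters under weak coupling. Cheng et al. (2026) prove time-uniform accuracy for localized ensemble Kalman filters. El Alaoui and Montanari (2019) need no weak coupling, but they reveal a random fraction of the hidden variables exactly, and their result holds for almost every such fraction.

The closest work is Rebeschini and van Handel (2015b). They show that noisy products of neighboring spins can give a filter infinite memory even when the signal is independent across sites and times. They conjecture that a symmetry-breaking assumption prevents this, and obtain partial results for direct observations. For a folded sensor it is not clear what the assumption should be. Every two-to-one sensor is invariant under the nonlinear map that swaps its branches. Moreover, a sensor without any mirror symmetry can give identical readings for two different Gaussian mixtures (Section 5.1).

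We show that, for Gaussian signals, only exact mirror symmetry can obstruct localization. Our contributions, for the sensor and signal classes of Section 2 in one and two spatial dimensions, are:

- **A classification of sensors.** Localization is uniformly valid for Gaussian signals exactly when the sensor has no mirror symmetry. The result covers unobserved coordinates, arbitrary sensor layouts and any number of cycles.
- **A guarantee for mirror sensors.** Localization remains valid for Gaussian signals whose mean is bounded away from the mirror point at most sensors.
- **Non-Gaussian extensions.** For sensors without mirror symmetry, we treat the observed coordinates of mixture forecasts and of bounded-drift dynamics, provided their Gaussian part correlates each sensor with another. A separate condition covers a saturated stochastic Lorenz–96 model observed everywhere through $|\arctan x|$.

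The proof has two parts. The first shows that the noiseless readings $h(X)$ forget distant information. It adapts the boundary-information argument of El Alaoui and Montanari (2019) and the rounding argument of Aizenman and Wehr (1990), made quantitative by Dario et al. (2021). The second and main part passes from $h(X)$ to $X$, through a rigidity theorem for pairs of correlated sensors.

Section 2 sets up the problem and Section 3 defines the localized analysis. Section 4 states the results, Section 5 applies them, and Section 6 concludes. Proofs are in Appendix A.

## 2 Problem Formulation

Fix $q\in\{1,2\}$ and let $\Lambda=(\mathbb Z/L\mathbb Z)^q\times\{0,\dots,K-1\}$. The state dimension is $L^q$ and there are $K$ cycles. A site $i\in\Lambda$ has time $k(i)$, and $|i-j|$ is the sup distance. For $A\subset\Lambda$, let $A_{\le k}$ be its part up to time $k$.

The signal is a real field $X=(X_i)_{i\in\Lambda}$. On an arbitrary deterministic set $O\subset\Lambda$ of sensors we observe
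$$
Y_i=U_i+\sigma\eta_i,\qquad U_i=h(X_i),\qquad i\in O. \tag{2.1}
$$
Here $\sigma>0$, and the $\eta_i$ are independent standard Gaussians, independent of $X$. We write $Y_A$ for the readings in $A\cap O$.

**Sensors.** We call $h:\mathbb R\to\mathbb R$ *admissible* if:

- (H1) $h$ is continuous, and outside a finite set it is $C^1$ with $h'\ne0$.
- (H2) For some $C$, we have $|h(x)|\le C(1+|x|)^C$, and $h(x')=h(x)$ implies $|x'|\le C(1+|x|)^C$.

All nonconstant polynomials and all sensors used by Ni et al. (2026) are admissible. We call $h$ a *mirror sensor* if $h(c+x)=h(c-x)$ for some $c$ and all $x$.

**Gaussian signals.** For $\Gamma\ge1$, the class $\mathcal G(\Gamma)$ consists of the fields $X\sim\mathcal N(\bar x,\Sigma)$ with $|\bar x_i|\le\Gamma$ and
$$
\Sigma\succeq\Gamma^{-1}I,\qquad |\Sigma_{ij}|\le\Gamma e^{-|i-j|/\Gamma}. \tag{2.2}
$$
The constant $\Gamma$ may be arbitrarily large, and no translation invariance is assumed. The case $K=1$ is one analysis step with a localized Gaussian forecast.

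**Perturbed signals.** Throughout, $\ell$ is a power of two that divides $L$. Partition $\Lambda$ into dyadic space-time cubes $D$ of side $\ell$, truncating the last layer at the final time. The *area law* is the mutual-information bound
$$
\sum_D I(X_D;X_{\Lambda\setminus D})\le \Gamma|\Lambda|/\ell\qquad\text{for every such }\ell. \tag{2.3}
$$
The class $\mathcal P(\Gamma)$ consists of the fields that satisfy (2.3) and whose time slices have the form
$$
X_k=V_k+\omega_k. \tag{2.4}
$$
Here $V_k$ is a random field with entries bounded by $\Gamma$. The field $\omega_k$ is centered Gaussian, satisfies (2.2), and is independent of $(V_0,\dots,V_k,\omega_0,\dots,\omega_{k-1})$.

Lemma 1 verifies the area law for Gaussian signals and for two examples of (2.4):

- A Gaussian mixture with $M$ bounded means and a shared covariance, with $K=1$.
- Dynamics in which each entry of $V_k$ is a bounded function of the entries of $X_{k-1}$ within a fixed distance, with $V_0$ deterministic.

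## 3 Block-Localized Analysis

### 3.1 Block posterior and localization error

Let $D(i)$ be the cube containing $i$ and put $k=k(i)$. Let $W_r(i)$ be the set of time-$k$ sites within distance $r$ of $i$. The Bayes filter and the block posterior on this window are
$$
\pi_i=\mathcal L\big(X_{W_r(i)}\mid Y_{\Lambda_{\le k}}\big),\qquad
\pi_i^\ell=\mathcal L\big(X_{W_r(i)}\mid Y_{D(i)_{\le k}}\big).
$$
The block posterior discards readings that are distant in space or in time. Define
$$
\operatorname{Err}_r(\ell)=\frac1{|\Lambda|}\sum_{i\in\Lambda}\mathbb E\,d_{\rm BL}(\pi_i,\pi_i^\ell), \tag{3.1}
$$
where $d_{\rm BL}(\mu,\nu)=\sup|\mu f-\nu f|$ over 1-Lipschitz functions with $|f|\le1$. Let $\operatorname{Err}^O_r(\ell)$ be the same quantity for the windows $W_r(i)\cap O$.

### 3.2 Block-normalized weights

For each cube $D$ and time $k$, draw $N$ independent samples of $X_D$ from a proposal. Weight them by the importance ratio for $\mathcal L(X_D\mid Y_{D_{\le k}})$, and normalize the weights within the cube.

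The proposal may be the prior law of $X_D$. For Gaussian signals it may instead be the Gaussian posterior obtained by linearizing $h$ at $\bar x$ with uniformly bounded slopes. For $K=1$ this is the initial FREESIA proposal, restricted to a block.

Let $\hat\pi_i^{\ell,N}$ be the resulting weighted empirical law on $W_r(i)$. It may be arbitrary when the window crosses a block boundary.

## 4 Theoretical Analysis

In this section $q\in\{1,2\}$, $\sigma>0$ and an admissible sensor $h$ are fixed. Suprema run over all $L$, $K$, $O$ and all signals satisfying the stated conditions.

**Theorem 1 (mirror criterion).**

(a) *If $h$ is not a mirror sensor, then for all $\Gamma$ and $r$,*
$$
\lim_{\ell\to\infty}\ \sup_{\mathcal G(\Gamma)}\operatorname{Err}_r(\ell)=0 .
$$

(b) *If $h$ is a mirror sensor, there are $\Gamma$ and $\varepsilon_0>0$ such that $\sup_{\mathcal G(\Gamma)}\operatorname{Err}_0(\ell)\ge\varepsilon_0$ for every $\ell$. The examples have finite-range covariance, and for $q=2$ they have $K=1$.*

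In the examples of part (b), the prior mean equals the mirror point at almost every site. The next result shows that failure requires the mean to approach that point on a positive fraction of the grid.

**Theorem 2 (off-center priors).** *Let $h$ be a mirror sensor with center $c$. For all $\varepsilon>0$, $\Gamma$ and $r$ there is $\theta>0$ with the following property. For every $\delta>0$ there is $\ell_*$ such that $\operatorname{Err}_r(\ell)\le\varepsilon$ whenever $\ell\ge\ell_*$, the signal lies in $\mathcal G(\Gamma)$, and*
$$
\#\{i\in O:|\bar x_i-c|<\delta\}\le\theta|\Lambda| .
$$

**Theorem 3 (non-Gaussian signals).** *Fix $r$.*

(a) *Suppose $h$ is not a mirror sensor. Consider the signals in $\mathcal P(\Gamma)$ for which every sensor $i$ has a simultaneous sensor $j\ne i$ with $|\operatorname{Cov}(\omega_i,\omega_j)|\ge1/\Gamma$. Then $\sup\operatorname{Err}^O_r(\ell)\to0$.*

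(b) *Let $\tau>0$, let $\mathcal Z\subset\mathbb Z^q$ be finite, and let $\psi:\mathbb R^{\mathcal Z}\to\mathbb R$ be bounded and continuous. Take $O=\Lambda$ and, in (2.4),*
$$
\omega_k\sim\mathcal N(0,\tau^2I),\qquad V_0=0,\qquad V_{(v,k)}=\psi\big((X_{(v+z,k-1)})_{z\in\mathcal Z}\big)\quad(k\ge1).
$$
*Suppose that for each $c\in\mathbb R$ the following set is Lebesgue-null:*
$$
\big\{x:\ \psi(x')-c=c-\psi(x)\ne0\ \text{ for some }x'\text{ with }h(x'_z)=h(x_z)\text{ for all }z\big\}. \tag{4.1}
$$
*Then $\sup_{L,K}\operatorname{Err}_r(\ell)\to0$.*

Thus in (b), localization can fail only if the dynamics sends indistinguishable states to mirror images. No contraction or ergodicity of the dynamics is assumed.

The source of these results is the following fact about two sensors.

**Theorem 4 (two-sensor rigidity).** *Let $\Sigma$ be a positive definite $2\times2$ matrix that is not diagonal. Let $\nu_1\ne\nu_2$ be compactly supported probability measures on $\mathbb R^2$. If $(h(X_1),h(X_2))$ has the same law under $\nu_1*\mathcal N(0,\Sigma)$ and under $\nu_2*\mathcal N(0,\Sigma)$, then $h$ is a mirror sensor.*

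**Corollary 1 (dimension-free sample size).** *In the settings of Theorems 1(a), 2 and 3, for each $\varepsilon>0$ there are $\ell$ and $N$, independent of $L$, $K$ and $O$, such that*
$$
\frac1{|\Lambda|}\sum_i\mathbb E\,d_{\rm BL}\big(\hat\pi_i^{\ell,N},\pi_i\big)\le2\varepsilon .
$$
*In Theorem 2, $\theta$ is the value associated with $\varepsilon$. In Theorem 3(a), windows are restricted to $O$.*

The number of likelihood evaluations is then linear in the state dimension and in the number of cycles.

## 5 Examples

### 5.1 Folded sensors and the role of cross-covariance

The sensors $|x-0.4|$ and $x^4-2x^2$ fall under Theorem 1(b). The sensor $x^4-2x^2+\epsilon x$ falls under Theorem 1(a) for every $\epsilon\ne0$, although for small $\epsilon$ it is four-to-one on a range of values. The number of branches therefore does not determine whether localization is valid.

Theorem 4 is false for diagonal $\Sigma$. Let $F_1$ and $F_2$ be the distribution functions of $\mathcal N(0,1)$ and $\frac12\mathcal N(1,1)+\frac12\mathcal N(2,1)$, and put $h=F_1-F_2$. This sensor has one fold and Gaussian tails, so it is admissible. It is the Gaussian smoothing of $1_{[0,1)}+\frac121_{[1,2)}$, so it is not a mirror sensor. Yet
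$$
\int\chi(h)\,(dF_1-dF_2)=\int\chi(h)\,h'\,dx=0
$$
for every bounded $\chi$. Independent coordinates drawn from $F_1$ or from $F_2$ therefore give identically distributed readings. By Theorem 4, any nonzero cross-covariance rules out a coincidence of this kind.

### 5.2 Lorenz–96

Take $h=|\arctan x|$ and the saturated Euler step
$$
\psi(x)=R\tanh\frac{x_0+\Delta[(x_1-x_{-2})x_{-1}-x_0+F]}{R},\qquad R>0,\quad 0<\Delta<1,\quad F\ne0 .
$$
Indistinguishable states have the form $x'=sx$ for a sign vector $s$. The function $\psi(x)+\psi(sx)$ is real-analytic and is nonconstant on the $x_0$-axis. This is clear when $s_0=1$. When $s_0=-1$, the function is nonzero at the origin and tends to zero at infinity. Its level sets are therefore null, and Theorem 3(b) applies for all $\tau,\sigma>0$.

### 5.3 Planar analysis steps

Ni et al. (2026) observe a planar flow through $\arctan(10x)$ or $|\arctan(10x)|$. Suppose that in one analysis step the truth is drawn from a forecast in $\mathcal G(\Gamma)$. Theorem 1(a) then justifies block weights for the first sensor under any layout. For the second sensor, Theorem 2 justifies them when the forecast mean is away from zero at most sensors. Theorem 1(b) shows that some such condition is needed.

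## 6 Conclusion

For admissible sensors and short-range Gaussian signals in one and two dimensions, mirror symmetry is exactly the obstruction to uniform localization. Other ambiguities may leave the posterior multimodal, but on average the modes and their weights can be computed from nearby data.

The results have four limits. The compactness argument gives no rate. The error is local and averaged, and assumes a correctly specified model. Corollary 1 concerns block importance sampling restarted every $\ell$ cycles, and does not analyze the recursive FREESIA flow. Sensors with flat pieces or infinitely many folds are not classified.

## A Theoretical Derivations and Proofs

Constants $C$ do not depend on $L$, $K$, $O$, $\ell$ or the signal within its class. In both classes, $X_i$ and $U_i$ have uniformly bounded moments of every order.

### A.1 Preliminaries

**Lemma 1.** *If $\Sigma$ satisfies (2.2), then $\|\Sigma\|\le C$, and $|(\Sigma_{AA})^{-1}_{ij}|\le Ce^{-|i-j|/C}$ for every index set $A$. Gaussian signals and the two examples of Section 2 satisfy (2.3) with a suitable constant.*

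*Proof.* Schur's test bounds $\|\Sigma\|$. For the inverse we use the argument of Combes and Thomas (1973). Fix $i$ and let $E=\operatorname{diag}(e^{\mu|j-i|})_{j\in A}$. For small $\mu$, Schur's test gives $\|E\Sigma_{AA}E^{-1}-\Sigma_{AA}\|\le C\mu\le1/(2\Gamma)$. Hence $\|E\Sigma_{AA}^{-1}E^{-1}\|\le2\Gamma$, which gives the decay.

For a Gaussian field,
$$
I(X_D;X_{D^c})=-\tfrac12\log\det(I-HH^\top),\qquad H=\Sigma_{DD}^{-1/2}\Sigma_{DD^c}\Sigma_{D^cD^c}^{-1/2}.
$$
Schur complements of $\Sigma$ are at least $\Gamma^{-1}I$, so $I-HH^\top\succeq C^{-1}I$. The information is therefore at most $C\sum_{i\in D,j\notin D}\Sigma_{ij}^2$. For each displacement $z$, at most $C|z||\Lambda|/\ell$ pairs $(i,i+z)$ lie in different cubes. Summing over $z$ proves (2.3).

For a mixture, conditioning on the component label gives $I(X_D;X_{D^c})\le\log M+I(\omega_D;\omega_{D^c})$. There are at most $|\Lambda|/\ell$ cubes.

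For local dynamics, call a site *crossing* if it and its inputs together meet both $D$ and $D^c$. Set the drift to zero at crossing sites, and make $\omega_D$ and $\omega_{D^c}$ independent. The resulting law is a product over $D$ and $D^c$, so the relative entropy to it bounds the mutual information. By the chain rule, this entropy is at most $I(\omega_D;\omega_{D^c})$ plus $C$ times the number of crossing sites. Summing over $D$ finishes the proof. ∎

**Lemma 2.** *For all $n$, $R$ and $\epsilon>0$ there is a finite family $\mathcal T$ of continuous functions on $\mathbb R^n$, bounded by 1, such that all probability measures $\mu,\nu$ satisfy*
$$
d_{\rm BL}(\mu,\nu)\le\epsilon+2\mu(|x|>R)+2\sum_{f\in\mathcal T}|\mu f-\nu f| .
$$

*Proof.* Take a continuous compactly supported cutoff $0\le\chi\le1$ equal to 1 on $\{|x|\le R\}$. By Arzelà–Ascoli, the functions $\chi f$, with $f$ as in the definition of $d_{\rm BL}$, have a finite $\epsilon/2$-net. Let $\mathcal T$ consist of this net and $\chi$. The remaining part $(1-\chi)f$ contributes at most $2\mu(1-\chi)+|\mu\chi-\nu\chi|$. ∎

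### A.2 Noiseless readings forget the exterior

For a cube $D$ and a time $k$, put
$$
\mathcal F^-=\sigma(Y_{D_{\le k}}),\qquad \mathcal F^+=\sigma\big(Y_{\Lambda_{\le k}},X_{O_{\le k}\setminus D}\big).
$$
The information of the Bayes filter lies between these two. For $i\in O$ and $k(i)\le k<K$, take $D=D(i)$ and define
$$
\Delta_{i,k}=\mathbb E\big(\mathbb E[U_i\mid\mathcal F^+]-\mathbb E[U_i\mid\mathcal F^-]\big)^2 .
$$

**Lemma 3.** *For each integer $p\ge1$ and all large $\ell$, uniformly over either signal class,*
$$
\frac1{|\Lambda|}\sum_{i\in O}\ \sum_{0\le k-k(i)<p}\Delta_{i,k}\le \frac{C_p}{\sqrt{\log\log\ell}} .
$$

*Proof.* Constants may depend on $p$. Put $\lambda_0=\sigma^{-2}$. For a given $k$, let $\mathbb E_\lambda$ refer to the model in which the noise at times in $(k-p,k]$ has precision $\lambda\le\lambda_0$. For a family $Z=(Z_{i,k})$ indexed as in the lemma, write
$$
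\|Z\|_\lambda^2=|\Lambda|^{-1}\sum_{i,k}\mathbb E_\lambda Z_{i,k}^2,\qquad
m_\ell^\pm(\lambda)=\big\|U-\mathbb E_\lambda[U\mid\mathcal F^\pm]\big\|_\lambda^2 .
$$
We must bound $G_\ell=m^-_\ell(\lambda_0)-m^+_\ell(\lambda_0)$. As $\ell$ grows, $m_\ell^-$ decreases and $m^+_\ell$ increases, so $G_\ell$ decreases.

*Step 1: average over the precision.* Fix $D$ and $k$, and let $S$ be the sensors in $D$ with times in $(k-p,k]$. Let $\mathcal H$ be side information such that $(U_S,\mathcal H)$ is independent of the noise in $S$. The I-MMSE identity (Guo et al., 2005) states that
$$
I(U_S;Y_S\mid\mathcal H)=\frac12\int_0^{\lambda_0}\mathbb E_\lambda\big|U_S-\mathbb E_\lambda[U_S\mid Y_S,\mathcal H]\big|^2\,d\lambda .
$$
Apply it with $\mathcal H=\sigma(Y_{D_{\le k-p}})$, and again with $X_{O_{\le k}\setminus D}$ added to $\mathcal H$. The difference of the left sides is
$$
I\big(X_{O_{\le k}\setminus D};Y_S\mid Y_{D_{\le k-p}}\big)\le I\big(X_{D^c};Y_S\mid Y_{D_{\le k-p}}\big).
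$$
By the chain rule and data processing, these terms sum over $k$ to at most $pI(X_{D^c};X_D)$. The noise outside $D$ does not affect $\mathbb E_\lambda[U_i\mid\mathcal F^+]$. The area law therefore gives
$$
\int_0^{\lambda_0}(m^-_\ell-m_\ell^+)\,d\lambda\le C/\ell .
$$
The integrand is nonnegative, and $m^-_\ell$ decreases in $\lambda$. Hence for $1\le\kappa\le\ell/4$ there is $\lambda\in[(1-\kappa/\ell)\lambda_0,\lambda_0]$ with
$$
m^-_\ell(\lambda_0)\le m^+_\ell(\lambda)+C/\kappa. \tag{A.1}
$$

*Step 2: return to $\lambda_0$.* Write $\lambda=(1-\delta)\lambda_0$. The likelihood ratio of $n$ noise coordinates at precision $\lambda$ against $\lambda_0$ has second moment
$$
\big(1+\delta^2/(1-2\delta)\big)^{n/2}\le e^{n\kappa^2/\ell^2}. \tag{A.2}
$$
Let $\hat U^\ell$ be the estimator $\mathbb E_{\lambda_0}[U\mid\mathcal F^+]$ at scale $\ell$, regarded as a fixed function of its inputs. Since $q\le2$, each entry involves at most $p\ell^2$ of the modified noise coordinates.

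Take a dyadic $\ell'\le\ell/\kappa^2$. By (A.2), Cauchy–Schwarz and the fourth-moment bound,
$$
\|U-\hat U^{\ell'}\|_\lambda^2\le m^+_{\ell'}(\lambda_0)+C\kappa\ell'/\ell\le m_\ell^+(\lambda_0)+C/\kappa .
$$
The difference $Z=\hat U^{\ell'}-\hat U^\ell$ satisfies $\|Z\|_{\lambda_0}^2=m^+_\ell(\lambda_0)-m^+_{\ell'}(\lambda_0)$. Use (A.2), the entrywise bound $\mathbb EZ^4\le(\mathbb EZ^2\,\mathbb EZ^6)^{1/2}$, and Jensen's inequality to get
$$
\|Z\|_\lambda^2\le\zeta^2:=Ce^{p\kappa^2/2}\big(m^+_\ell(\lambda_0)-m^+_{\ell'}(\lambda_0)\big)^{1/4}.
$$
Since $m_\ell^+(\lambda)\le\|U-\hat U^\ell\|_\lambda^2$, the triangle inequality and (A.1) give
$$
G_\ell\le C(1/\kappa+\zeta+\zeta^2). \tag{A.3}
$$

*Step 3: choose the scales.* Let the final scale be $2^n$. Put $\kappa^2=(\log n)/(4p)$ and $j_0=\lceil\log_2\kappa^2\rceil$. The sequence $m^+_{2^j}(\lambda_0)$ is monotone and bounded. So for some $j\in[n/2,n]$, its increment from $j-j_0$ to $j$ is at most $Cj_0/n$. For this pair of scales, $\zeta^2\le Cn^{1/8}(j_0/n)^{1/4}$. Now (A.3) gives $G_{2^n}\le G_{2^j}\le C/\sqrt{\log n}$. ∎

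### A.3 Proof of Theorem 4

In this subsection, $\rho$ denotes a finite signed measure with compact support, and $\hat\rho(x)=\int e^{\theta\cdot x}\rho(d\theta)$. Its *hull* is the convex hull of its support. We use two classical facts about nonzero measures of this kind on $\mathbb R$ (Titchmarsh, 1926; Levin, 1996):

- (F1) $\limsup_{x\to\infty}x^{-1}\log|\hat\rho(x)|=\max\operatorname{supp}\rho$.
- (F2) The hull of a convolution is the sum of the hulls.

For a finite set $B$, we study functions on $\mathbb R^B$ of the form
$$
F(x)=e^{-x^\top Qx/2}\hat\rho(x),\qquad Q\succ0. \tag{A.4}
$$
These are exactly the signed Gaussian location mixtures with covariance $Q^{-1}$ and compactly supported mixing measure. They are real-analytic, and translation preserves the form (A.4).

Call $F$ *invisible* if the image of $F\,dx$ under $x\mapsto(h(x_i))_{i\in B}$ is zero. For a sign vector $s$, write $sx=(s_ix_i)_i$, and put
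$$
\mathsf S_Q=\{s\in\{\pm1\}^B:\ s_i=s_j\text{ whenever }Q_{ij}\ne0\}.
$$

**Lemma 4.** *If $F$ has the form (A.4) and $\sum_{s\in\{\pm1\}^B}F(sx)=0$ on a nonempty open set, then $\sum_{s\in\mathsf S_Q}s_\#\rho=0$.*

*Proof.* By analyticity the identity holds everywhere. Two sign vectors give the same quadratic form $x\mapsto(sx)^\top Q(sx)$ exactly when they lie in the same coset of $\mathsf S_Q$. For almost every $x$, different cosets give different values.

Along the ray $tx$, the identity then reads $\sum_\alpha e^{-c_\alpha t^2}G_\alpha(t)=0$, where $\alpha$ runs over cosets, the $c_\alpha$ are distinct, and $G_\alpha(t)=\sum_{s\in\alpha}\hat\rho(tsx)$. Suppose some $G_\alpha$ is not identically zero. Among those, the one with the smallest $c_\alpha$ decays faster than every exponential, which contradicts (F1). Taking $t=1$ and the identity coset gives $\sum_{s\in\mathsf S_Q}\hat\rho(sx)=0$ almost everywhere. ∎

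We next describe the level sets of $h$ far from the origin. By (H1), $h$ is strictly monotone on each tail. By (H2), every point in the level set of a large $x$ is large in absolute value. The intermediate value theorem leaves two possibilities:

- The level set of every large $x>0$ is $\{x\}$.
- The *tails are paired*: the level set of every large $x>0$ is $\{x,\iota(x)\}$, where $\iota$ is a decreasing homeomorphism between neighborhoods of $+\infty$ and $-\infty$.

**Lemma 5.** *Fix $a>0$. If $f(x)=e^{-ax^2/2}\hat\rho(x)$ is invisible on $\mathbb R$ and $\rho\ne0$, then the tails are paired and the hull of $\rho$ is not a point. The midpoint of the hull depends only on $h$ and $a$.*

*Proof.* If the tails were not paired, $f$ would vanish on a half-line and hence everywhere. Invisibility also gives $\int f=0$, so $\rho$ is not a single atom.

Let $\Phi(x)=\int_x^\infty f$. For large $x$, the interval $[\iota(x),x]$ is a union of level sets. Hence
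$$
\Phi(\iota(x))=\Phi(x). \tag{A.5}
$$
The substitution $y=x+(\theta-\vartheta)/a$ in $\int_x^\infty e^{-ay^2/2+\theta y}dy$ gives
$$
\Phi(x)=e^{-ax^2/2}\hat\rho_*(x),\qquad
\rho_*(d\vartheta)=\frac{e^{-\vartheta^2/(2a)}}{a}\Big(\int_{[\vartheta,\infty)}e^{\theta^2/(2a)}\rho(d\theta)\Big)d\vartheta .
$$
Since $\int f=0$, the bracket vanishes outside the hull of $\rho$. Its distributional derivative is $-e^{\vartheta^2/(2a)}\rho$. So $\rho_*$ has the same hull as $\rho$, which we write as $[ac-w,ac+w]$. It follows that
$$
|\Phi(x)|\le C\,E(|x-c|),\qquad E(y)=e^{-ay^2/2+wy}. \tag{A.6}
$$

Suppose two invisible functions have centers $c_1<c_2$. Index their data by 1 and 2, and put $d=c_2-c_1$. The function $y\mapsto\hat\rho_{*1}(c_1-y)\,\hat\rho_{*2}(c_2+y)$ is the Laplace transform of a convolution. By (F1) and (F2), it attains the sum of the two maximal exponential rates along some sequence $y_n\to\infty$. Neither factor exceeds its own rate, so both attain it along this sequence:
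$$
|\Phi_1(c_1-y_n)|\ge E_1(y_n)e^{-o(y_n)},\qquad |\Phi_2(c_2+y_n)|\ge E_2(y_n)e^{-o(y_n)}. \tag{A.7}
$$

If $\iota(c_2+y_n)\le c_1-y_n$, then (A.5) and (A.6) give $|\Phi_2(c_2+y_n)|\le CE_2(y_n+d)$. Otherwise $\iota^{-1}(c_1-y_n)>c_2+y_n$, and they give $|\Phi_1(c_1-y_n)|\le CE_1(y_n+d)$. Since $E_i(y+d)\le CE_i(y)e^{-ady}$, both cases contradict (A.7) for large $n$. ∎

**Proposition 1.** *If a nonzero function of the form (A.4) on $\mathbb R^2$ with $Q_{12}\ne0$ is invisible, then $h$ is a mirror sensor.*

Theorem 4 follows by taking $F$ to be the difference of the two mixture densities.

*Proof.* Put $a=Q_{22}$ and $J=-Q_{12}\ne0$. For fixed $x$,
$$
F(x,y)=e^{-ay^2/2}\hat\rho_x(y),
$$
where $\rho_x$ is the image of $e^{-Q_{11}x^2/2+\theta_1x}\rho(d\theta)$ under $\theta\mapsto\theta_2+Jx$.

*Step 1: the hull of $\rho_x$ moves linearly with $x$.* Let $[\alpha_-,\alpha_+]$ be the convex hull of the projection of $\operatorname{supp}\rho$ onto the second axis. For each $n$, $\rho$ is nonzero on $\{\theta_2>\alpha_+-1/n\}$. So there is a Borel set $I\subset(\alpha_+-1/n,\alpha_+]$ for which the entire function $x\mapsto\int1_I(\theta_2)e^{\theta_1x}d\rho$ is not identically zero. It has at most countably many zeros. The same argument applies at $\alpha_-$. Hence, outside a countable set $\mathcal E$ of values of $x$, the hull of $\rho_x$ is $[\alpha_-+Jx,\alpha_++Jx]$.

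Let $\mu\ne0$ be a finitely supported signed measure that avoids $\mathcal E$. The hulls belonging to its atoms are distinct translates of one interval, so their extreme ends cannot cancel. Therefore $\int\rho_x\,\mu(dx)$ is nonzero, and the midpoint of its hull is
$$
\tfrac12(\alpha_-+\alpha_+)+\tfrac J2\big(\min\operatorname{supp}\mu+\max\operatorname{supp}\mu\big). \tag{A.8}
$$

*Step 2: the tails are mirror images.* For all but finitely many $u\in h(\mathbb R)$, define
$$
\mu_u=\sum_{h(x)=u}|h'(x)|^{-1}\delta_x,\qquad F_u(y)=\int F(x,y)\,\mu_u(dx).
$$
By change of variables and Fubini's theorem, $F_u$ is invisible for almost every $u$. By (H1), both images and preimages of null sets under $h$ are null. So Step 1 applies to $\mu_u$ for almost every $u$.

Lemma 5 now shows that the tails are paired and that (A.8) does not depend on $u$. Since $J\ne0$, there is a constant $c$ with
$$
\min h^{-1}(u)+\max h^{-1}(u)=2c\qquad\text{for almost every }u\in h(\mathbb R).
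$$
By continuity, $\iota(x)=2c-x$ for all large $x$. Translate so that $c=0$.

*Step 3: every level set is symmetric.* For large $x$ and $y$, invisibility gives $\sum F(\pm x,\pm y)=0$, summed over the four sign choices. Here $\mathsf S_Q=\{\pm(1,1)\}$, so Lemma 4 yields $F(-x,-y)=-F(x,y)$ everywhere. Likewise, each invisible $F_u$ is odd for large arguments, and hence everywhere. Thus, for almost every $u$ and all $y$,
$$
0=F_u(y)+F_u(-y)=\int F(x,y)\,(\mu_u-\check\mu_u)(dx),
$$
where $\check\mu_u$ is the reflection of $\mu_u$. For almost every $u$ both measures avoid $\mathcal E$, so Step 1 forces $\mu_u=\check\mu_u$. Hence $h(-x)=h(x)$ almost everywhere, and by continuity everywhere. ∎

### A.4 The limit of a failing sequence

Suppose that Theorem 1(a), 2 or 3 fails. Then there are models with $\ell_n\to\infty$ whose error is at least some $\varepsilon>0$. For Theorem 2 we use the $\theta$ chosen below and a fixed $\delta$. We extract a bounded random variable $g$ that is correlated with the state but cannot be detected from the readings.

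**Reduction to observed sites.** For a site $i$ at time $k$, put $A=O_{\le k}$. In Theorem 3, let $S=W_r(i)\cap O$.

For Gaussian signals, write $W=W_r(i)$ and
$$
X_W=\bar x_W+\Sigma_{WA}\Sigma_{AA}^{-1}(X_A-\bar x_A)+Z,
$$
where $Z$ is independent of $(X_A,Y_A)$. By Lemma 1 the coefficients decay exponentially. Let $S$ be the part of $A$ within distance $R$ of $i$. Dropping the terms outside $S$ changes $X_W$ by at most $Ce^{-R/C}$ in mean, and the remaining affine map is $C$-Lipschitz. Fix $R$ large, depending only on $\varepsilon$, $\Gamma$ and $r$.

In all cases there is $\varepsilon_1>0$ such that, for at least a fraction $\varepsilon_1$ of the sites $i$,
$$
\mathbb E\,d_{\rm BL}\big(\mathcal L(X_S\mid Y_A),\mathcal L(X_S\mid\mathcal F^-)\big)\ge\varepsilon_1. \tag{A.9}
$$
For Gaussian signals $\varepsilon_1$ depends only on $\varepsilon$, $\Gamma$ and $r$. For Theorem 2, choose $\theta=\varepsilon_1/(2(2R+1)^3)$. Then at least a fraction $\varepsilon_1/2$ of the sites satisfy both (A.9) and $|\bar x_j-c|\ge\delta$ for all $j\in S$.

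**Choice of a root.** For fixed $p$, the fraction of sites within distance $p$ of another cube tends to zero. Combine this with Lemma 3, Markov's inequality and a diagonal argument. We obtain sites $i_n$ as above such that, for every fixed $p$, the $p$-neighborhood of $i_n$ in $\Lambda$ eventually lies in $D(i_n)$, and
$$
\sum_{j\in A,\ |j-i_n|\le p}\Delta_{j,k(i_n)}\to0. \tag{A.10}
$$

Translate $i_n$ to the origin. Along a subsequence, $S$ is constant and the sets $A$ converge locally to a subset of $\mathbb Z^{q+1}$, again called $A$. By Lemma 2 and (A.9), along a further subsequence there is one continuous $f$ with $|f|\le1$ such that
$$
g_n=\mathbb E[f(X_S)\mid\mathcal F^+]-\mathbb E[f(X_S)\mid\mathcal F^-]\quad\text{satisfies}\quad\inf_n\mathbb Eg_n^2>0 .
$$

**The limit.** For Gaussian signals, let $A^*=A$ and $V=\bar x$. For perturbed signals, let $A^*$ be the sensors at the current time. In both cases $X_{A^*}=V+\omega$, where $\omega$ is Gaussian and independent of $(V,X_{A\setminus A^*})$. From now on, $\Sigma$ and $Q$ denote the covariance and precision of $\omega$ on $A^*$.

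Pass to a subsequence along which $\Sigma$ and $Q$ converge entrywise and $(X_A,Y_A,V,g_n)$ converges in finite-dimensional distributions to $(X,Y,V,g)$. By the uniform decay in Lemma 1, the limits $\Sigma$ and $Q$ are mutually inverse bounded operators on $\ell^2(A^*)$.

**Lemma 6.** *The limit has the following properties.*

(i) $|g|\le2$ *and* $\mathbb E[gf(X_S)]>0$.

(ii) $\mathbb E[g\mid U,Y]=0$.

(iii) *For finite $B\subset A^*$, the conditional density of $X_B$ given $(X_{A\setminus B},Y,V,g)$ is*
$$
Z^{-1}e^{-x^\top Q_{BB}x/2+\beta\cdot x}\,\mathsf L_B(x),\qquad \beta=(QV)_B-Q_{B,A^*\setminus B}X_{A^*\setminus B}.
$$
*Here $\mathsf L_B(x)=\prod_{j\in B}e^{-(Y_j-h(x_j))^2/(2\sigma^2)}$, and $Z=Z(\beta,Y_B)$ is the normalizer.*

*Proof.* Property (i) follows from $\mathbb E[g_nf(X_S)]=\mathbb Eg_n^2$.

For (ii), fix a finite $B\subset A$ and $z\in\mathbb R^B$. For large $n$ we have $B\subset D(i_n)$. Put
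$$
M^\pm=\mathbb E\big[e^{\lambda_0z\cdot(U_B-Y_B)}\mid\mathcal F^\pm\big],\qquad \hat U^\pm=\mathbb E[U_B\mid\mathcal F^\pm].
$$
Replacing $Y_B$ by $Y_B+tz$ in Bayes' formula tilts each posterior by $e^{t\lambda_0z\cdot U_B}$. Hence
$$
\log\frac{M^+}{M^-}=\lambda_0\int_0^1z\cdot(\hat U^+-\hat U^-)(Y_B+tz)\,dt ,
$$
with the other arguments held fixed. The likelihood ratio for shifting the noise by $tz$ has second moment at most $e^{\lambda_0|z|^2}$. By Cauchy–Schwarz and (A.10), the right side tends to zero in $L^1$. Both $M^\pm$ are bounded in $L^2$, because $U_B-Y_B$ is Gaussian. So $M^+-M^-\to0$ in $L^1$.

The variable $g_n$ is $\mathcal F^+$-measurable, and $\mathbb E[g_n\mid\mathcal F^-]=0$. For bounded continuous $\phi$, it follows that
$$
\mathbb E\big[g_n\phi(Y_B)e^{\lambda_0z\cdot(U_B-Y_B)}\big]=\mathbb E\big[g_n\phi(Y_B)(M^+-M^-)\big]\to0 .
$$
By uniform integrability, the corresponding expectation vanishes in the limit model. Uniqueness of Laplace transforms gives $\mathbb E[g\mid U_B,Y_B]=0$. Now let $B\uparrow A$.

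Property (iii) holds in the $n$th model once $B\subset D(i_n)$, since $g_n$ is a function of $Y_A$ and $X_{A\setminus B}$. The stated kernel is continuous in $(Q_{BB},\beta,Y_B)$. By Lemma 1, $\beta$ converges in law jointly with the other variables. So the identity passes to the limit. ∎

We use Lemma 6 in the following form. For finite sets $B\subset A^*$ and $T\subset A\setminus B$, put $\mathcal H=\sigma(Y,U_{A\setminus B},X_T)$. By (iii), for bounded $\phi$,
$$
\mathbb E[g\phi(X_B)\mid\mathcal H]=\int\phi\,\mathsf L_B\,F\,dx,\qquad F(x)=e^{-x^\top Q_{BB}x/2}\hat\rho(x), \tag{A.11}
$$
where $\rho(\cdot)=\mathbb E[gZ^{-1}1\{\beta\in\cdot\}\mid\mathcal H]$.

To check that $\rho$ has compact support, let $r_j=\max\{|x|:h(x)=U_j\}$. By (H2), the $r_j$ have uniformly bounded means, so $\sum_j|Q_{ij}|r_j<\infty$ almost surely. Given $\mathcal H$, the vector $\beta$ therefore lies in a bounded set. Thus $\rho$ is finite and compactly supported, and $F$ has the form (A.4).

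Finally, $\mathsf L_B$ is a positive function of $(h(x_j))_{j\in B}$. Consequently,
$$
\mathbb E[g\mid Y,U,X_T]=0\quad\Longrightarrow\quad F\text{ is almost surely invisible.} \tag{A.12}
$$

### A.5 Proofs of Theorems 1(a), 2 and 3

In each case we show that $\mathbb E[gf(X_S)]=0$, which contradicts Lemma 6(i).

**Theorems 1(a) and 3(a).** We prove by induction that
$$
\mathbb E[g\mid Y,U,X_T]=0\qquad\text{for every finite }T\subset A^*. \tag{A.13}
$$
The case $T=\emptyset$ is Lemma 6(ii). Assume (A.13) for $T$, and take $i\in A^*\setminus T$.

Suppose $Q_{ij}\ne0$ for some $j\ne i$. Apply (A.11) with $B=\{i,j\}$ and with $T\setminus B$ in place of $T$. By (A.12), $F$ is invisible, so Proposition 1 gives $F=0$. Thus $\mathbb E[g\mid\mathcal H,X_B]=0$, which implies (A.13) for $T\cup\{i\}$.

Otherwise, row $i$ of $Q$ has no off-diagonal entries, and hence neither does row $i$ of $\Sigma$. In Theorem 3(a) this cannot happen. By (2.2), the partner of $i$ lies within a bounded distance, so the correlation hypothesis passes to the limit. In Theorem 1(a), take $B=\{i\}$. Then $\beta$ is deterministic, so $\rho$ has at most one atom, and Lemma 5 gives $F=0$.

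Taking $T=S$ in (A.13) finishes the proof. ∎

**Theorem 3(b).** Run the same induction with $B=\{i\}$. Now $Q=\tau^{-2}I$ and $\beta=\tau^{-2}V_i$. After passing to a subsequence, either all roots are at time zero or none is. In the first case $\beta=0$, and $F=0$ as before.

In the second case $V_i=\psi(\xi)$, where $\xi$ is the vector of inputs at the previous time. It has a bounded density by (2.4). The readings $h(\xi_z)$ are $\mathcal H$-measurable. So $\rho$ is supported on the finitely many values $\tau^{-2}\psi(x)$ with $x$ indistinguishable from $\xi$.

If $\rho\ne0$, Lemma 5 shows that its two extreme atoms are distinct and have a deterministic midpoint $\tau^{-2}c$. Then $\xi$ is indistinguishable from a point of the null set (4.1). By (H1), such vectors also form a null set. Hence $\rho=0$ almost surely, and the induction goes through. ∎

**Theorem 2.** Translate so that $c=0$, and put $b=Q\bar x$. Then $\bar x=\Sigma b$, and $\bar x_i\ne0$ for $i\in S$.

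Join two sites when the corresponding entry of $Q$ is nonzero. The matrix $\Sigma=Q^{-1}$ vanishes between different components of this graph. So each $i\in S$ is joined by a finite path to a site $j$ with $b_j\ne0$. Fix one such path for each $i\in S$, and let $P$ be the set of their endpoints. Let $B\subset A$ be finite and contain all these paths.

Apply (A.11) with $T=\emptyset$. By Lemma 6(ii), $F$ is invisible. The level set of a large $x$ is $\{x,-x\}$, so $\sum_sF(sx)=0$ when all coordinates are large. Lemma 4 gives
$$
\sum_{s\in\mathsf S_{Q_{BB}}}s_\#\rho=0. \tag{A.14}
$$
Consider the $\mathcal H$-measurable event
$$
\Omega_B=\Big\{\sum_{i\notin B}|Q_{ji}|r_i<|b_j|\ \text{ for all }j\in P\Big\}.
$$
On $\Omega_B$, the measure $\rho$ is supported in the set $\{\vartheta:\vartheta_jb_j>0\text{ for all }j\in P\}$. Any $s$ that flips a coordinate in $P$ moves $\rho$ off this set. Restricting (A.14) to the set therefore gives $\sum_{s\in\mathsf S'}F(sx)=0$, where
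$$
\mathsf S'=\{s\in\mathsf S_{Q_{BB}}:s=1\text{ on }P\}.
$$
Every $s\in\mathsf S'$ is constant along the chosen paths, so it equals 1 on $S$. Hence $f(x_S)\mathsf L_B(x)$ is invariant under $\mathsf S'$. By (A.11), $\mathbb E[gf(X_S)1_{\Omega_B}]=0$. Finally, $\mathbb P(\Omega_B)\to1$ as $B\uparrow A$. ∎

### A.6 Proof of Theorem 1(b)

We build a noisy sign-synchronization problem from pointwise readings. Long-range order in such problems appears in Rebeschini and van Handel (2015b) and Abbe et al. (2018). The contour estimate below follows Dennis et al. (2002). Translate so that $h$ is even.

**Measuring a relative sign.** For $\xi\sim\mathcal N(0,1)$, the function $H(z)=\mathbb Eh(z+\xi)$ is even, real-analytic and nonconstant. It is therefore strictly monotone on some interval $[0,z_0]$. Replacing $h$ by $-h$ if necessary, assume that it increases there.

On the grid $\{0,\dots,n-1\}^2$, take independent variables $w_0\sim\mathcal N(3,1)$ and $w_a\sim\mathcal N(0,1)$ for $a\ne0$. Put $s_a=\operatorname{sgn}w_a$. For each edge $e=ab$, create $m$ observed sites with state $\gamma(w_a+w_b)+\xi$, and $m$ more with state $\gamma(w_a-w_b)+\xi$. Each site has its own independent $\xi$.

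Let $T_e$ be the sign of the difference between the average readings of these two groups. We have $|w_a+w_b|>|w_a-w_b|$ exactly when $s_as_b=1$. By the law of large numbers, for any $\epsilon>0$ we can choose $\gamma$ small and then $m$ large so that
$$
\mathbb P(T_e\ne s_as_b)\le\epsilon\qquad\text{for every edge }e=ab .
$$
Errors on vertex-disjoint edges are independent.

**Embedding.** Give each vertex $a$ a square cell of dyadic side $\ell_0$, with $\ell_0^2\ge4m+1$. The cell contains:

- the sensors for the edges from $a$ to its two preceding neighbors;
- one unobserved site with state $w_a$, placed in the last row of the cell;
- independent unobserved standard Gaussians at all other sites.

Put $L=n\ell_0$. For $q=2$, take $K=1$. For $q=1$, let the second coordinate be time and take $K=L$.

The centered field is $(I+\mathsf N)\zeta$, where $\zeta$ is white noise and $\mathsf N$ is a bounded finite-range matrix with $\mathsf N^2=0$. Since $(I+\mathsf N)^{-1}=I-\mathsf N$, the signal lies in $\mathcal G(\Gamma)$ for some $\Gamma$ independent of $n$.

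**The filter recovers the signs.** Fix $a=(a_1,a_2)\ne0$ with $a_1\le a_2$. All edge readings in the square $[0,a_2]^2$ are available to the filter at the site carrying $w_a$. On this square, choose signs $\hat s$ with $\hat s_0=1$ that minimize the number of edges $uv$ with $\hat s_u\hat s_v\ne T_{uv}$.

Suppose $\hat s_a\ne s_0s_a$. The edges with $\hat s_u\hat s_v\ne s_us_v$ then contain a minimal cut separating $0$ from $a$. Flipping $\hat s$ on one side of this cut cannot lower the objective. So at least half of the edges of the cut are erroneous.

A separating cut of size $k$ has an edge within distance $k$ of $0$ or of $a$. This is clear if $k\ge a_2$. Otherwise, take two subsquares with $k+1$ vertices per side, containing $0$ and $a$ respectively. If neither contained a cut edge, they would lie on opposite sides of the cut. But they are joined by $k+1$ edge-disjoint row-and-column paths, a contradiction.

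Minimal cuts are self-avoiding paths or cycles in the dual lattice. So at most $C_0^k$ cuts of size $k$ are relevant, for an absolute constant $C_0$. Any set of at least $k/2$ grid edges contains at least $k/8$ vertex-disjoint edges. Therefore
$$
\mathbb P(\hat s_a\ne s_0s_a)\le\sum_{k\ge1}(2C_0)^k\epsilon^{k/8}\le0.01
$$
once $\epsilon$ is a small absolute constant. Since $\mathbb P(s_0=-1)<0.01$, we get $\mathbb P(\hat s_a\ne s_a)\le0.02$.

Let $f(x)=\max(-1,\min(1,x))$, and let $i$ be the site carrying $w_a$. Then
$$
\mathbb E|\pi_if|\ge\mathbb E[\hat s_af(w_a)]\ge\mathbb E|f(w_a)|-0.04\ge\tfrac12 .
$$

**The block posterior does not.** Suppose no site of $D(i)$ involves $w_0$. Then $X_{D(i)}$ is centered Gaussian, and its readings are unchanged by a global sign flip. Hence $\pi_i^\ell f=0$. For fixed $\ell$, the number of excluded sites is bounded independently of $n$. Taking $n$ to be a large power of two gives $\operatorname{Err}_0(\ell)\ge1/(5\ell_0^2)$. ∎

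### A.7 Proof of Corollary 1

Fix $\ell$ so that the localization error is at most $\varepsilon$ and at most a fraction $\varepsilon/4$ of the windows cross a block boundary. Let $\pi$ be a block posterior on $X_D$, and let $w$ be its density with respect to the proposal.

For the prior proposal, $\mathbb E\,\pi(\log w)=I(X_D;Y_{D_{\le k}})\le C|D|$. The linearized proposal adds at most $\sum_j\mathbb E(Y_j-h_{{\rm lin},j}(X_j))^2/(2\sigma^2)\le C|D|$, because its normalizer is at most the maximum of the linearized likelihood. Also $\pi((\log w)_-)\le1$. Hence, for $a>1$,
$$
\mathbb E\,\pi(w>a)\le(C|D|+1)/\log a .
$$

We now truncate the weights at $a$, as in Chatterjee and Diaconis (2018). For $|f|\le1$, the average $I_N(f)=N^{-1}\sum_{n\le N}w(X^{(n)})f(X^{(n)})$ satisfies
$$
\mathbb E|I_N(f)-\pi f|\le\sqrt{a/N}+2\,\mathbb E\,\pi(w>a).
$$
Self-normalization adds at most $|I_N(1)-1|$, which obeys the same bound. Apply these estimates to the finite family of Lemma 2. Choosing $a$ and then $N$ large makes the expected sampling error at most $\varepsilon/2$ on every window inside a block. These choices do not depend on $L$, $K$ or $O$. ∎
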